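# Truncating and covering: a short proof of the bias and variance bounds for low-order outcomes under clustered designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eichhorn, Khan, Ugander and Yu bound the bias and variance of the pseudoinverse estimator of the total treatment effect under Bernoulli graph cluster randomization. Their proof works through the entries of an inverse moment matrix and several nested binomial sums. We give a short, self-contained proof that needs neither. In an orthonormal basis, the estimator's weight is a truncated Horvitz–Thompson weight. The bias bound holds because truncation deletes terms from a nonnegative sum whose total is at most one. Both branches of the variance bound come from one covering inequality, which compares the weight with Horvitz–Thompson weights on subsets of the neighborhood. The resulting variance bound is smaller than the original by a factor equal to the maximum cluster degree, and it is attained with equality.

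## 1 Introduction

When one unit's treatment can change another unit's outcome, inverse-probability estimators can have variance exponential in the size of a neighborhood. One remedy is to randomize clusters of units together [Ugander et al., 2013]. Another is to assume that outcomes are low-degree polynomials in the treatments [Cortez-Rodriguez et al., 2023]. Eichhorn et al. [2024] showed that using both remedies gives the better of the two variance rates, and that the bias is controlled by the coefficients the model omits.

Their proof is a long calculation, and it leaves two questions. Why do the two rates meet in a minimum? Why does an omitted coefficient cost at most its own magnitude, however large the weights are? We give a proof in which each question is answered in a few lines.

### 1.1 Summary of Results

**Bias and variance bounds.** We prove the following strengthening of Theorem 1 of Eichhorn et al. [2024].

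**Theorem 1** (Corollaries 1 and 2 combined). *Let $\beta\ge1$, and treat clusters independently with probability $p\in(0,\frac12]$. Under Assumptions 1 and 2,*

$$
\big|\mathbb E[\widehat{\mathrm{TTE}}_\beta]-\mathrm{TTE}\big|\le\frac1n\sum_{i=1}^n\|\mathbf c_i^{>\beta}\|_1,
\qquad
\operatorname{var}(\widehat{\mathrm{TTE}}_\beta)\le\frac{2B^2Nd_{\max}}{n}\,\min\left(\frac1{p^C},\frac{C^\beta}{p^\beta}\right).
$$

*Here $\mathbf c_i^{>\beta}$ lists the coefficients of unit $i$ of order above $\beta$. The constants $B$, $N$, $d_{\max}$ and $C$ bound, respectively, the outcomes, the cluster sizes, the degrees, and the number of clusters meeting a neighborhood.*

The original variance bound is $C$ times this one. Example 1 shows that ours is attained in each branch of the minimum.

**Conventions.** The original statement leaves three things implicit. Its bias bound has a free index $i$, which we average over; this also gives the bound with a maximum over $i$. Its proof takes $p\le\frac12$, and it uses $d_{\max}$ to bound out-degrees as well as in-degrees. Appendix A shows that the statement fails if either of the last two conventions is dropped.

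**What is simplified.** Sections 3–5 use only orthonormal expansions, Cauchy–Schwarz, and the identity $MM^\dagger M=M$.

| Step | Eichhorn et al. [2024] | This paper |
|---|---|---|
| Form of the weight | Block pseudoinversion and an imported closed form (their Lemmas 1, 2) | Check the normal equations |
| Bias | Entrywise multiplication by an explicit inverse, then repeated binomial expansions | Delete terms from a nonnegative sum |
| Second moment of the weight | A fourfold sum in two cases, then two derivative computations (their Lemmas 3, 4) | One covering inequality |
| Sum over units | Count overlapping pairs | Use Parseval's identity, saving the factor $C$ |

### 1.2 Related Work

**Low-order estimators.** The pseudoinverse construction goes back to Swaminathan et al. [2017]. The formula in our Lemma 1 is due to Cortez-Rodriguez et al. [2023] for unit randomization and to Eichhorn et al. [2024] for clusters. It is an instance of the orthonormal expansion of a Riesz representer in Harshaw et al. [2022]. The bias calculation of Eichhorn et al. ends at the same nonnegative partial sum as ours. We reach that sum without the matrix calculation.

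**Fourier expansions and projected weights.** We use the standard $p$-biased Fourier basis [O'Donnell, 2014, Chapter 8]. The closest work in method is Loomba and Eckles [2026]. For unit-level Bernoulli designs, they identify minimum-norm weights as Fourier truncations of inverse-probability weights. They write the variance of the weight as a sum of squared coefficients and the bias as a sum over omitted coefficients (their Propositions 3.1 and 4.1). They then bound the bias in $L^2$ and the estimator's variance by counting overlapping pairs. Sengupta et al. [2025] also study projection estimators under interference.

The truncation viewpoint is therefore not new. Those results do not, however, state the $\ell_1$ bias bound or the two-branch variance bound, and counting pairs loses the factor $C$. Our contribution is a short route to both bounds, in particular the covering argument of Lemma 2, which avoids evaluating the sum of squared coefficients.

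**Sums with limited overlap.** The Cauchy–Schwarz step in Theorem 3 is the "variance drop" argument of Hoeffding [1948] and Madiman and Barron [2007]. We include its proof. None of our proofs relies on a cited result.

## 2 Set-up and Notation

### 2.1 Outcome Model

There are $n$ units, with treatments $\mathbf z\in\{0,1\}^n$. Unit $i$ has an outcome $Y_i(\mathbf z)$ and a neighborhood $\mathcal N_i\ni i$. Each neighborhood has at most $d_{\max}$ members, and each unit lies in at most $d_{\max}$ neighborhoods.

**Assumption 1** (Neighborhood interference). $Y_i$ depends only on the treatments in $\mathcal N_i$.

**Assumption 2** (Bounded outcomes). $|Y_i|\le B$ for every $i$.

Write $z_S=\prod_{j\in S}z_j$. Assumption 1 gives a unique expansion $Y_i=\sum_{S\subseteq\mathcal N_i}c_{i,S}z_S$, and we set $\mathbf c_i^{>\beta}=(c_{i,S})_{|S|>\beta}$. The analyst chooses the integer $\beta\ge1$. The true degree of $Y_i$ is unrestricted.

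### 2.2 Total Treatment Effect

For a function $f$ of the treatments, let $\Delta f=f(\mathbf 1)-f(\mathbf 0)$. The estimand is $\mathrm{TTE}=\frac1n\sum_i\Delta Y_i$.

### 2.3 Experimental Design

The units are partitioned into clusters of size at most $N$. Each cluster $a$ draws an independent $w_a\sim\mathrm{Bern}(p)$, which all of its members receive as their treatment. We assume $0<p\le\frac12$ and put $q=1-p$. Let $\mathcal C(S)$ be the set of clusters meeting $S$, and let $K_i=\mathcal C(\mathcal N_i)$, so that $1\le|K_i|\le C$.

The letters $T,U$ denote sets of clusters, and $w_T=\prod_{a\in T}w_a$. Since $z_S=w_{\mathcal C(S)}$,

$$
Y_i=\sum_{T\subseteq K_i}x_{i,T}\,w_T,\qquad x_{i,T}=\sum_{S\subseteq\mathcal N_i:\ \mathcal C(S)=T}c_{i,S}. \tag{1}
$$

We regard all random variables as functions of $\mathbf w$, which leaves $\Delta$ unchanged. Define

$$
\chi_U=\prod_{a\in U}\frac{w_a-p}{\sqrt{pq}},\qquad
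\delta_U=\Delta\chi_U=\frac{q^{|U|}-(-p)^{|U|}}{(pq)^{|U|/2}}\ \ge 0. \tag{2}
$$

The inequality holds because $q\ge p$. The factors of $\chi_U$ are independent with mean zero and variance one, so the $\chi_U$ are orthonormal for $\langle f,g\rangle=\mathbb E[fg]$. By a dimension count, $\{\chi_U:U\subseteq T\}$ is an orthonormal basis for the functions that depend only on the clusters in $T$.

## 3 The Pseudoinverse Estimator

Let $\tilde{\mathbf z}_i$ be the vector of monomials $z_S$ with $S\subseteq\mathcal N_i$ and $|S|\le\beta$. Put $M_i=\mathbb E[\tilde{\mathbf z}_i\tilde{\mathbf z}_i^\top]$ and $\theta_i=\Delta\tilde{\mathbf z}_i=(0,1,\dots,1)^\top$. Eichhorn et al. [2024] define

$$
\widehat{\mathrm{TTE}}_\beta=\frac1n\sum_{i=1}^nY_i\,g_i,\qquad g_i=\tilde{\mathbf z}_i^\top M_i^\dagger\theta_i,
$$

where $\dagger$ is the Moore–Penrose pseudoinverse. The weight $g_i$ can be identified without computing $M_i^\dagger$.

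**Lemma 1.** $\displaystyle g_i=\sum_{U\subseteq K_i,\ |U|\le\beta}\delta_U\chi_U.$

*Proof.* Call the right side $g$. Up to repetition, the entries of $\tilde{\mathbf z}_i$ are exactly the $w_U$ with $U\subseteq K_i$ and $|U|\le\beta$: to obtain $w_U$, choose one neighbor from each cluster of $U$. Multiplying out products shows that these $w_U$ span the same space as the corresponding $\chi_U$. Hence $g=\tilde{\mathbf z}_i^\top v$ for some vector $v$.

The identity $\mathbb E[fg]=\Delta f$ holds for each of these $\chi_U$, so it holds on their span. Applied to the entries of $\tilde{\mathbf z}_i$, it gives $M_iv=\theta_i$. Thus $u=M_i^\dagger\theta_i-v$ satisfies $M_iu=M_iM_i^\dagger M_iv-M_iv=0$, and $\mathbb E[(g_i-g)^2]=u^\top M_iu=0$. $\square$

## 4 Bias

The estimator recovers a fraction between zero and one of the effect of each monomial in (1).

**Theorem 2.** *There are numbers $\lambda_T\in[0,1]$, with $\lambda_T=0$ whenever $|T|\le\beta$, such that*

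$$
\mathrm{TTE}-\mathbb E[\widehat{\mathrm{TTE}}_\beta]=\frac1n\sum_{i=1}^n\sum_{T\subseteq K_i}\lambda_T\,x_{i,T}.
$$

*Proof.* Fix $T\subseteq K_i$. Expanding $w_T=\prod_{a\in T}(p+\sqrt{pq}\,\chi_{\{a\}})$ gives $w_T=\sum_{U\subseteq T}b_U\chi_U$ with every $b_U\ge0$. By linearity of $\Delta$ and by Lemma 1,

$$
\Delta w_T=\sum_{U\subseteq T}b_U\delta_U,\qquad
\mathbb E[w_Tg_i]=\sum_{U\subseteq T,\ |U|\le\beta}b_U\delta_U.
$$

The first sum has nonnegative terms and total $\Delta w_T\le1$. The second keeps some of these terms, and keeps all of them if $|T|\le\beta$. Let $\lambda_T$ be the first sum minus the second, and apply (1). $\square$

**Corollary 1.** *With $\mathbf x_i^{>\beta}=(x_{i,T})_{|T|>\beta}$,*

$$
\big|\mathbb E[\widehat{\mathrm{TTE}}_\beta]-\mathrm{TTE}\big|\le\frac1n\sum_i\|\mathbf x_i^{>\beta}\|_1\le\frac1n\sum_i\|\mathbf c_i^{>\beta}\|_1.
$$

*In particular, the estimator is unbiased if every $Y_i$ has degree at most $\beta$.*

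*Proof.* Apply the triangle inequality in Theorem 2 and then in (1), noting that $|\mathcal C(S)|>\beta$ implies $|S|>\beta$. $\square$

## 5 Variance

We first reduce the variance to the quantities $\gamma_i^2=\mathbb E[g_i^2]$.

**Theorem 3.** $\displaystyle\operatorname{var}(\widehat{\mathrm{TTE}}_\beta)\le\frac{B^2Nd_{\max}}{n^2}\sum_{i=1}^n\gamma_i^2.$

*Proof.* The function $Y_ig_i$ depends only on the clusters in $K_i$, so $\langle Y_ig_i,\chi_U\rangle=0$ unless $U\subseteq K_i$. Any one cluster meets at most $Nd_{\max}$ neighborhoods. A nonempty $U$ is therefore contained in $K_i$ for at most $Nd_{\max}$ units $i$. By Parseval's identity and Cauchy–Schwarz,

$$
\operatorname{var}\Big(\sum_iY_ig_i\Big)
=\sum_{U\ne\varnothing}\Big(\sum_i\langle Y_ig_i,\chi_U\rangle\Big)^2
\le Nd_{\max}\sum_i\sum_U\langle Y_ig_i,\chi_U\rangle^2
=Nd_{\max}\sum_i\mathbb E[Y_i^2g_i^2].
$$

Use $Y_i^2\le B^2$ and divide by $n^2$. $\square$

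### 5.1 Covering by Horvitz–Thompson Weights

The two rates in Theorem 1 are the endpoints of a single family of bounds.

**Lemma 2.** *Let $k=|K_i|$. For every integer $r$ with $\min(\beta,k)\le r\le k$,*

$$
\gamma_i^2\le2\binom kr p^{-r}.
$$

*Proof.* For a set $T$ of $r$ clusters, consider the Horvitz–Thompson weight

$$
h_T=\frac{\mathbb I(\text{all of }T\text{ is treated})}{p^r}-\frac{\mathbb I(\text{none of }T\text{ is treated})}{q^r}.
$$

For $U\subseteq T$ we have $\langle h_T,\chi_U\rangle=\chi_U(\mathbf 1)-\chi_U(\mathbf 0)=\delta_U$. Parseval's identity then gives

$$
\sum_{U\subseteq T}\delta_U^2=\mathbb E[h_T^2]=p^{-r}+q^{-r}\le2p^{-r}.
$$

Every set $U$ in Lemma 1 has at most $r$ elements, so it lies in some $r$-element subset of $K_i$. Therefore

$$
\gamma_i^2=\sum_{U\subseteq K_i,\ |U|\le\beta}\delta_U^2\ \le\sum_{T\subseteq K_i,\ |T|=r}\ \sum_{U\subseteq T}\delta_U^2\ \le\ 2\binom kr p^{-r}.\qquad\square
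$$

**Corollary 2.** *Each unit satisfies $\gamma_i^2\le2\min\big(p^{-|K_i|},\,|K_i|^\beta p^{-\beta}\big)$, and*

$$
\operatorname{var}(\widehat{\mathrm{TTE}}_\beta)\le\frac{2B^2Nd_{\max}}{n}\,\min\left(\frac1{p^C},\frac{C^\beta}{p^\beta}\right).
$$

*Proof.* Taking $r=k$ in Lemma 2 gives $\gamma_i^2\le 2p^{-k}$. Taking $r=\min(\beta,k)$ gives $\gamma_i^2\le2(k/p)^r\le2(k/p)^\beta$. Substitute these in Theorem 3 and use $k\le C$. $\square$

This completes the proof of Theorem 1.

**Remark 1.** The corollaries summarized by the original theorem contain two further statements, and both are immediate.

- Under any design, if $\theta_i=M_iv$ for some $v$, then $\mathbb E[\tilde{\mathbf z}_ig_i]=M_iM_i^\dagger M_iv=\theta_i$. If this holds for every $i$, the estimator is unbiased for outcomes of degree at most $\beta$.
- Under our design, $\operatorname{cov}(Y_ig_i,Y_jg_j)$ is zero when $K_i\cap K_j=\varnothing$, and is otherwise at most $B^2\gamma_i\gamma_j$ by Cauchy–Schwarz. Together with our unit-level bound on $\gamma_i$, this gives the pairwise form of their variance bound.

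### 5.2 Sharpness

**Example 1.** Arrange $CN$ units in a grid with $C$ rows and $N$ columns. The rows are the clusters, and each unit's neighborhood is its column, so $d_{\max}=C$. Take $L$ disjoint copies of the grid, with $Y_i\equiv B$ and $p=\frac12$. Units in the same copy share one weight, whose second moment we call $\gamma^2$. The weights of different copies are independent with mean zero. Hence

$$
\operatorname{var}(\widehat{\mathrm{TTE}}_\beta)=\frac{B^2\gamma^2}{L}=\frac{B^2Nd_{\max}}{n}\,\gamma^2.
$$

By (2), $\delta_U$ is $2$ for odd $|U|$ and $0$ for even $|U|$. So $\gamma^2=4C=2C/p$ when $\beta=1$, and $\gamma^2=2^{C+1}=2p^{-C}$ when $\beta\ge C$. In both cases Corollary 2 holds with equality.

## 6 Conclusion

The bias and variance guarantees for the pseudoinverse estimator follow from two properties of the coefficients $\delta_U$. They are nonnegative, which bounds the bias. Their squares sum, over the subsets of any nonempty set, to a Horvitz–Thompson second moment, which bounds the variance. Covering a neighborhood by itself gives the rate of cluster randomization, and covering it by sets of $\beta$ clusters gives the rate of the low-order model.

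The argument uses independence between clusters. It would be interesting to find a similar covering bound for completely randomized designs, where Eichhorn et al. [2024] obtain explicit bounds for $\beta=1$.

## References

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11(1), 2023.

M. Eichhorn, S. Khan, J. Ugander, and C. L. Yu. Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979, 2024.

C. Harshaw, F. Sävje, and Y. Wang. A general design-based framework and estimator for randomized experiments. arXiv:2210.08698, 2022.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

S. Loomba and D. Eckles. Off-policy causal estimation in networks. arXiv:2609.02756, 2026.

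M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Sengupta, K. Imai, and G. Papadogeorgou. Low-rank covariate balancing estimators under interference. arXiv:2512.13944, 2025.

A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose, and I. Zitouni. Off-policy evaluation for slate recommendation. *Advances in Neural Information Processing Systems*, 2017.

J. Ugander, B. Karrer, L. Backstrom, and J. Kleinberg. Graph cluster randomization: network exposure to multiple universes. *Proceedings of KDD*, 2013.

## Appendix A. Necessity of the Conventions

These examples show that the original bounds also require the conventions of Section 1.1. Each uses singleton clusters and $\beta=1$. Lemma 1 holds for every $p\in(0,1)$, and here it gives $g_i=\sum_{j\in\mathcal N_i}(z_j-p)/(pq)$.

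**Treatment probability.** For a single unit with $Y_1\equiv B>0$, the variance is $B^2/(pq)$. This exceeds the original bound $2B^2/p$ for every $p>\frac12$.

For three units with $\mathcal N_i=\{1,2,3\}$ and $Y_i=z_1z_2z_3$, the bias is $3p^2-1$. This exceeds $\|\mathbf c_i^{>1}\|_1=1$ when $p>\sqrt{2/3}$.

Our variance proof does apply to every $p\in(0,1)$, provided $p$ is replaced by $\min(p,q)$ in the bounds.

**Out-degrees.** Let $\mathcal N_i=\{1,i\}$, $Y_i\equiv B>0$ and $p=\frac12$. The estimator has coefficient $2B$ on $\chi_{\{1\}}$, so its variance is at least $4B^2$. If $d_{\max}$ bounded only in-degrees, the original bound would be $32B^2/n$, which is less than $4B^2$ once $n>8$.
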